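# Level number variance near the localization transition on random regular graphs: critical exponent and crossover function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ratio $\chi(\omega)$ of the variance to the mean of the number of levels in a window of width $\omega$, for the Anderson model on random regular graphs of any fixed degree $\ge3$. The site energies have a compactly supported density of bounded variation, such as the box distribution, and the limit of infinite size is taken first. At every critical point in the sense of Abou-Chacra, Anderson and Thouless lying inside the spectrum, we prove that $1-\chi\sim c_*/\ln^2(1/\omega)$, with a formula for $c_*>0$. The exponent of the logarithm, numerically estimated as $1$ by Tikhonov and Mirlin, is therefore $2$. Near the critical point we prove the crossover law $1-\chi\sim c_*\theta^2/\sin^2[\theta\ln(1/\omega)]$, where the real parameter $\theta^2$ measures the distance from criticality. For levels with infinitesimal broadening, this holds when $\theta^2\ln^2(1/\omega)$ stays in a compact subset of $(-\infty,\pi^2)$. For the sharp level count, it holds with $\pi^2/4$ in place of $\pi^2$, after an arbitrarily short average over the position of the window.

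## I. Introduction

Tree-like graphs have a special place in the theory of Anderson localization [1], because their local Green functions obey a closed self-consistency equation [2,3]. Random regular graphs (RRG) realize this geometry in finite volume and without a boundary. They are thus a natural setting for the study of level statistics at a localization transition.

Tikhonov and Mirlin [4] analyzed eigenfunction and level correlations on RRG by a supersymmetric saddle-point method and by exact diagonalization. They found a random-matrix, a diffusive and a critical regime of the relative number variance $\chi$. The critical regime occupies the frequencies $\omega\gg N_\xi^{-1}$, where $N_\xi$ is the correlation volume. At the critical point they fitted their data by $\chi=1-c/\ln^{\mu'}(1/\omega)$ with $\mu'\simeq1$, and they asked whether this value is exact. Earlier, Metz and Pérez Castillo [5] had evaluated a replica formula for $\chi$ numerically and seen a non-monotonic dependence on $\omega$ on the delocalized side.

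The closest later work is that of Rizzo, Tarzia and Vecchiarelli [6] on the inverse participation ratio. By non-rigorous asymptotic matching they obtain a correction $\propto\kappa/(\eta^{-\kappa}-1)$ in the regulator $\eta$, which becomes $1/|\ln\eta|$ at criticality. On the localized side, the derivative of this expression in $\ln\eta$ has the same form as our crossover function.

Rigorous results include delocalization and the existence of mobility edges on the tree [7–10], their transfer to RRG of large degree [11], and GOE statistics at weak disorder [12]. To our knowledge, the critical correction to the number variance has not been determined before.

The goal of this work is to determine it rigorously. Under the assumptions of Sec. II:

- (i) We show that $\mu'=2$ and compute the amplitude.
- (ii) We find the crossover function on both sides of the critical point, in the ranges given in Theorem 1.
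- (iii) We show that the box model of Ref. [4] has a critical point at the band center, so that the theorem applies to it.

Section II defines the model and states the result. Section III treats Green functions at two nearby energies. Section IV turns this information into level statistics, and Sec. V is a summary.

## II. Model

### A. Definitions

Let $m\ge2$. The Hamiltonian $\mathcal H$ is the adjacency matrix of a uniformly random simple $(m+1)$-regular graph on $N$ vertices, plus a potential $V_i=Wv_i$. The $v_i$ are i.i.d., with a compactly supported density of bounded variation. We write $\gamma$ for the density of $V$. We only consider energies with $\operatorname{dist}(E,\operatorname{supp}\gamma)<2\sqrt m$.

With $E_k$ the eigenvalues of $\mathcal H$, put
$$\mathcal N(z)=\frac1\pi\sum_k\arg\frac1{E_k-z}.$$
Let $\chi^N_\eta(E,\omega)$ be the variance divided by the mean of $\mathcal N(E+\omega+i\eta)-\mathcal N(E+i\eta)$. Both the graph and the potential are averaged over. For $\eta=0$ this variable is the number of levels in $[E,E+\omega]$. For $\eta>0$ the limit $\chi_\eta=\lim_N\chi_\eta^N$ exists, as shown in Sec. IV.

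A *background* is a triple $(E,W,\mu)$, where $\mu$ is a probability law on $\mathbb R$ solving
$$a\overset d=\frac1{V-E-\sum_{i=1}^ma_i}.\tag{1}$$
Here and below, variables indexed by $i\ge1$ are independent copies, independent of $V$. Laws are given the weak topology.

Let $p$ be the density of $\zeta=V-E-\sum_{i=1}^{m-1}a_i$. For $s=\sigma+i\tau$ define
$$J_sf(y)=|y|^{-2s}f(1/y),\qquad T_sf(x)=\int p(x+y)J_sf(y)\,dy.$$
Put $\langle x\rangle=\sqrt{1+x^2}$. The operator $T_s$ acts on the space $\mathcal B_s$ of functions $f=\langle x\rangle^{-2s}u$ with $u\in C_b(\mathbb R)$, normed by $\|u\|_\infty$. We identify all these spaces through $u$. The spaces $\mathcal B_s$ and $\mathcal B_{1-s}$ are paired by $(f,g)=\int fJ_{1-s}g$.

Let $\lambda(s)$ and $\phi_s$ be the leading eigenvalue and eigenfunction of $T_s$ (Lemma 3). We take $\phi_s(0)>0$ independent of $s$, and $(\phi,\phi)=1$ for $\phi=\phi_{1/2}$. Following Ref. [2], a background is *critical* if $m\lambda(\frac12)=1$.

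### B. Main result

Fix a critical background $(E_c,W_c,\mu_c)$. Each nearby $(E,W)$ has exactly one nearby background (Lemma 6). For this background the equation
$$m\lambda(\tfrac12+i\theta)=1$$
determines a small real number $\theta^2(E,W)$. It is continuous and has the sign of $m\lambda(\frac12)-1$.

Extend the critical recursion (1) to a stationary family $(a_x)$ on the rooted $m$-ary tree, with value $a$ at the root $0$. Define
$$X=\sum_y\prod_{x\in[0,y]}a_x^2,\qquad A_*=\lim_{s\uparrow1/2}(\tfrac12-s)\,\mathbb E[\phi_s(a)X^s].$$
Let $\nu=\mathbb E\gamma(E_c+\sum_{i=1}^{m+1}a_i)>0$ be the density of states, and set
$$c_*=\frac{\pi m(m+1)\lambda''(\frac12)A_*^2}{\nu}.$$

**Theorem 1.** *The constant $c_*$ is well defined, finite and positive. Let $(E,W)\to(E_c,W_c)$ and $\omega\downarrow0$. Put $L=\ln(1/\omega)$ and*
$$\mathcal F=c_*\frac{\theta^2}{\sin^2(\theta L)},$$
*which means $c_*/L^2$ when $\theta=0$.*

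*(a) If $\theta^2L^2$ stays in a compact subset of $(-\infty,\pi^2)$, then*
$$\limsup_{\eta\downarrow0}|1-\chi_\eta(E,\omega)-\mathcal F|=o(L^{-2}).$$

*(b) If $\theta^2L^2$ stays in a compact subset of $(-\infty,\pi^2/4)$, then, uniformly over intervals $I\subset[E-\omega,E+\omega]$ of positive length,*
$$\limsup_{N\to\infty}\frac1{|I|}\int_I|1-\chi^N_0(E',\omega)-\mathcal F|\,dE'=o(L^{-2}).$$

In both cases $\mathcal F\asymp L^{-2}$, so the relative error tends to zero.

**Proposition 2.** *For the box distribution and every $m\ge2$ there is a critical background with $E_c=0$ such that $\theta^2(0,W)>0$ for all $W<W_c$ close to $W_c$.*

### C. Linearized self-consistency equation

Constants $C,c>0$ are uniform over backgrounds close to a fixed one. They, and the neighborhood, may depend on a fixed real exponent $s$. We use the chordal distance $[a,b]=|a-b|/(\langle a\rangle\langle b\rangle)$ on the circle $\mathbb R\cup\{\infty\}$.

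The symmetry of $\lambda$ below goes back to Ref. [2]. The operator was studied rigorously in Refs. [9,10].

**Lemma 3.**

1. *We have $p>0$ and $p+|p'|\le C\langle x\rangle^{-2}$. For $0\le\sigma<1$, the operator $T_s$ is holomorphic in $s$ and norm-continuous in the background. Its square maps the unit ball into a bounded set of functions $u$ that are Hölder for the chordal distance.*
2. *For real $s\in[0,1)$ the spectral radius $\lambda(s)$ is a simple isolated eigenvalue, and $\phi_s\asymp\langle x\rangle^{-2s}$. Moreover $\lambda(0)=1$, and on $(0,1)$ we have $\lambda(s)=\lambda(1-s)$ and $(\ln\lambda)''>0$.*
3. *For $\tau\ne0$ the spectral radius of $T_{1/2+i\tau}$ is less than $\lambda(\frac12)$. Also $\|T_s^3\|\to0$ as $|\tau|\to\infty$, uniformly for $\sigma$ near $\frac12$.*

*Proof.* (1) By (1), $a$ has density at most $\|\gamma\|_\infty x^{-2}$. The property of having density $O(x^{-2})$ at infinity is preserved by independent sums. So $1/a$, and hence $a$, has density $O(\langle x\rangle^{-2})$. Convolution with $\gamma$ and with the finite measure $d\gamma$ gives the bounds on $p$ and $p'$.

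The support of $\mu$ is invariant under $x\mapsto1/(v-E-mx)$ for $v\in\operatorname{supp}\gamma$. Uncountably many such $v$ satisfy $|v-E|<2\sqrt m$, so one of these maps is conjugate to an irrational rotation. Thus $\mu$ has full support. Since $\gamma$ is bounded below on some interval, $p>0$.

For small $\varepsilon>0$ and $-\frac14\le\sigma\le1-\varepsilon$ we have $\langle\cdot\rangle^{-2+2\varepsilon}*\langle\cdot\rangle^{-2\sigma}\le C\langle\cdot\rangle^{-2\sigma}$. This gives boundedness, holomorphy and, for two backgrounds,
$$\|T_s-\tilde T_s\|\le C\|p-\tilde p\|_\infty^{\varepsilon}.\tag{2}$$
Convergence of backgrounds implies convergence of $p$ in $L^1$, and hence uniformly, as the $p$ are uniformly Lipschitz.

In terms of $u$, the operator is
$$T_su(x)=\mathbb E\Big[\Big(\frac{\langle x\rangle}{\langle\zeta-x\rangle}\Big)^{2s}u\Big(\frac1{\zeta-x}\Big)\Big].$$
By the bound on $p'$, it maps the unit ball to uniformly Lipschitz functions on $\mathbb R$. For Lipschitz $u$, splitting at $|\zeta|=|x|^{1/2}$ gives $T_su(x)=u(0)+O(|x|^{-c})$ as $|x|\to\infty$. These two facts imply the Hölder property.

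(2) The operator $T_s^2$ is compact and strongly positive, so the Krein–Rutman theorem applies. Clearly $T_01=1$. The identity $(T_sf,g)=(f,T_{1-s}g)$ gives the symmetry.

The function $P_s(x,y)=p(x+y)J_s\phi_s(y)/(\lambda(s)\phi_s(x))$ is a probability density in $y$. The chain $x\to1/y$ has stationary density proportional to $\phi_sJ_{1-s}\phi_{1-s}$. Differentiate $\int P_s\,dy=1$ twice in $s$ and average over this density. The terms $\partial_s^2\ln\phi_s$ cancel, leaving $(\ln\lambda)''=\mathbb E(\partial_s\ln P_s)^2$. This is positive because $\partial_s\ln P_s$ is unbounded in $y$.

(3) Suppose $T_{1/2+i\tau}$ has an eigenfunction $f$ with eigenvalue of modulus $\lambda(\frac12)$. Then $\lambda(\frac12)|f|\le T_{1/2}|f|$, and pairing with $\phi$ gives equality. Hence $f$ has no zeros, and both $J_sf$ and $f$ have constant phase. This forces $\tau=0$.

For $g=T_sf$ with $\|f\|\le1$ and bounded $x$, the functions $y\mapsto p(x+y)|y|^{-2\sigma}g(1/y)$ form a relatively compact subset of $L^1$. By the Riemann–Lebesgue lemma in the variable $\ln|y|$, we get $T_s^2f\to0$ locally uniformly, uniformly in $f$. In a third application of $T_s$, the region $|y|<\varepsilon$ contributes $O(\varepsilon)$. ∎

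By perturbation theory, $\lambda$ and $\phi_s$ extend holomorphically, with uniform bounds, to a small disc $\mathbb D=\{|s-\frac12|\le r\}$ with $r\le0.04$. There $\lambda(\frac12+i\tau)$ is a real-analytic function of $\tau^2$ with negative derivative. This justifies the definition of $\theta^2$.

We also set $\psi_s(x)=\mathbb EJ_s\phi_s(V-x)$. Then $|\psi_s|+|\psi_s'|\le C\langle x\rangle^{-2\sigma}$, and $\psi_s\asymp\langle x\rangle^{-2s}$ for real $s$.

## III. Green function correlations

A real Green function increases between its poles. Near criticality, the self-energy at $E+\omega$ should therefore usually exceed the one at $E$. Section IV shows that $1-\chi$ is governed by the rare event that this order is reversed. Here we compute the probability of that event.

### A. From complex to real variables

Let $\Gamma(z)=1/(V-z-\sum_{i=1}^m\Gamma_i(z))$ be the Green function at the root of the $m$-ary tree. Put
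$$\hat\Gamma(z)=\operatorname{Re}\Gamma(z)+\mathcal C\operatorname{Im}\Gamma(z),$$
where $\mathcal C$ is a standard Cauchy variable. Each such sample uses a new independent $\mathcal C$.

Complex parameters of Cauchy laws add under convolution and transform covariantly under $g_v(x)=1/(v-x)$. So $\hat\Gamma(E+i\eta)$ solves (1) with $E$ replaced by $E+\eta\mathcal C$, and the same holds jointly for several samples. As in Lemma 3, its density is $O(\langle x\rangle^{-2})$, uniformly for $\eta\le1$. Its weak limit points as $\eta\downarrow0$ solve (1).

### B. A balance equation

Write $t_\pm=\max(\pm t,0)$. We have $|t_\pm^s-t'^{\,s}_\pm|\le(|s|/\sigma)|t-t'|^\sigma$. Consequently, for at most $m+1$ real numbers $t_i$ with second largest modulus $t_{(2)}$,
$$\Big|\Big(\sum t_i\Big)_\pm^s-\sum(t_i)_\pm^s\Big|\le C\frac{|s|}\sigma\, t_{(2)}^\sigma\le C\frac{|s|}\sigma\sum_{i<j}|t_it_j|^{\sigma/2}.\tag{3}$$

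For $s\in\mathbb D$ define
$$k_{ab}(x)=\frac{b-a}{(x-a)(x-b)},\qquad U_s^\pm(a,b)=\int\phi_{1-s}(x)\,k_{ab}(x)_\pm^s\,dx.$$
Note that $|k_{ab}(x)|=\langle x\rangle^{-2}[a,b]/([x,a][x,b])$ and $k_{ab}+k_{bb'}=k_{ab'}$. It follows that
$$|U_s^\pm(a,b)-U_s^\pm(a,b')|\le Cd^{\min(\sigma,1-\sigma)}\ln(e/d),\qquad d=[b,b'].\tag{4}$$
The form $k_{ab}(x)\,dx$ is Möbius invariant, and $T_sf=\mathbb E[(g_\zeta')^sf\circ g_\zeta]$. Therefore
$$\mathbb E\,U_s^\pm(g_\zeta a,g_\zeta b)=\lambda(s)U_s^\pm(a,b).\tag{5}$$

Let $\alpha=\mathrm B(1-s,1-s)$ and $\beta=2\mathrm B(1-s,2s-1)$, with $\mathrm B$ the beta function. At $s=\frac12+w$ we have $\alpha=\pi+O(w)$ and $\beta=1/w+O(1)$.

**Lemma 4.** *There is a meromorphic function $\iota(s)$, with $\iota+\beta$ holomorphic and bounded on $\mathbb D$, for which the following holds. Put*
$$\Psi_A^\pm(t)=\iota\,\psi_s(A)t_\pm^s+\psi_{1-s}(A)\big(\beta t_\pm^{1-s}+\alpha t_\mp^{1-s}\big).$$
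*Let $(a,b)$ be any random pair with $a\sim\mu$, let $\delta=b-a$ satisfy $\mathbb E|\delta|^{0.3}<\infty$, and let $0\le\omega\le1$. Set*
$$A=E+\sum_{i=1}^ma_i,\quad t=\omega+\sum_{i=1}^m\delta_i,\quad a_0=g_V(A),\quad b_0=g_V(A+t).$$
*Then, uniformly on $\mathbb D$,*
$$\mathbb EU_s^\pm(a_0,b_0)-m\lambda(s)\mathbb EU_s^\pm(a,b)=\mathbb E\Big[\Psi_A^\pm(t)-\sum_i\Psi_A^\pm(\delta_i)\Big]+O\big((\omega^{0.3}+\mathbb E|\delta|^{0.3})^2\big).$$

*Proof.* Let
$$F^\pm(t)=\mathbb E_VU_s^\pm(g_VA,g_V(A+t))=\int\psi_{1-s}(x)\,k_{A,A+t}(x)_\pm^s\,dx.$$
By (5), the left side of the claim equals $\mathbb E[F^\pm(t)-\sum F^\pm(\delta_i)]$.

For $\sigma<\frac12$, consider the Knapp–Stein operator [14] $I_sf(a)=\int f(x)|x-a|^{-2s}dx$, which maps $\mathcal B_{1-s}$ to $\mathcal B_s$. Since $|gx-ga|^2=g'(x)g'(a)|x-a|^2$, it intertwines the actions $f\mapsto(g')^{1-s}f\circ g$ and $f\mapsto(g')^sf\circ g$. Simplicity of $\lambda(s)$ gives $I_s\phi_{1-s}=\iota(s)\phi_s$, which defines $\iota$. Hence also $I_s\psi_{1-s}=\iota\psi_s$.

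Let $0<t\le m+1$. The integral $F^-$ runs over $[A,A+t]$ and equals $\alpha\psi_{1-s}(A)t^{1-s}+O(t)$. The integral $F^+$ runs over the complement. With $h(x)=\psi_{1-s}(A-x)+\psi_{1-s}(A+x)$, the bound on $\psi_{1-s}'$ gives
$$F^+(t)=t^s\int_0^\infty h(x)(x(x+t))^{-s}dx+O(t).$$
Write $(x(x+t))^{-s}=x^{-2s}+j(x)$. For $\sigma<\frac12$, the term $x^{-2s}$ contributes $\iota\psi_s(A)t^s$, and $h(0)j$ contributes $\beta\psi_{1-s}(A)t^{1-s}$.

The remainder $t^s\int(h-h(0))j$ is holomorphic on $\mathbb D$. It is $O(t)$, because $|h-h(0)|\le C\min(x,1)$ and $|j|\le Cx^{-2\sigma}(t/x)^{1-\sigma}$. Taking $A=0$ and $t=1$ continues $\iota$ to $\mathbb D$ with the stated property. Negative $t$ is treated by reflection.

Thus $R=F^\pm-\Psi^\pm_A$ satisfies $|R(t)|\le C|t|$ for $|t|\le m+1$. It also satisfies
$$|R(t)-R(t')|\le C(|t-t'|^{0.45}+|t-t'|^{0.55}).$$
This holds on $\partial\mathbb D$ by the argument for (4), and inside by the maximum principle.

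Let $t_{(1)}\ge t_{(2)}$ be the two largest moduli among $\omega,\delta_1,\dots,\delta_m$. Then $|R(t)-R(\omega)-\sum R(\delta_i)|$ is at most $C\min(t_{(1)},t_{(2)}^{0.45})$ if $t_{(1)}\le1$, and at most $C(t_{(2)}^{0.45}+t_{(2)}^{0.55})$ otherwise. Both bounds are $O((t_{(1)}t_{(2)})^{0.3})$. Independence completes the proof. ∎

### C. Single energy

Fix a small $\kappa>0$, and consider the condition
$$m\lambda(\tfrac12+i\tau)\le1-\kappa L^{-2},\qquad\tau=(\pi-\kappa)/L.\tag{6}$$
Near a critical background it holds, for suitable $\kappa$, whenever $\theta^2L^2$ stays below a constant smaller than $\pi^2$. For small $\omega$ it also holds at any fixed background with $m\lambda(\frac12)\le1$. The oscillating test function used next is in the spirit of the cutoff argument of Brunet and Derrida [15].

**Lemma 5.** *Assume (6), with $\omega$ small. Let $\operatorname{Im}z>0$, $|z-E|\le3\omega$ and $|W'-W|\le\omega$. Then $b=\hat\Gamma(z)$, at disorder $W'$, can be coupled to $a\sim\mu$ so that*
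$$\mathbb E|b-a|^s\le C_s\,\omega^sL^4\qquad(0<s<\tfrac12).\tag{7}$$
*Two samples, at equal or different values of $z$, can be coupled in this way to the same $a$.*

*Proof.* Let $\mathcal U=\operatorname{Re}(U^+_{1/2+i\tau}+U^-_{1/2+i\tau})$ and $d=[a,b]$.

*Lower bound.* Let $d\ge\omega$, and integrate in the angle $\arctan x$. The region $[x,a]\le2d$ contributes $O(\sqrt d)$. Elsewhere, replace $[x,b]$ by $[x,a]$, and replace $\langle x\rangle^{1-2i\tau}\phi_{1/2-i\tau}(x)$ by $u(a)$, where $u=\langle\cdot\rangle\phi$. By the Hölder property this costs $O(\sqrt d)$. We obtain
$$\mathcal U=\sqrt d\,\Big[2u(a)\frac{\sin(\tau\ln(1/d))}\tau+O(1)\Big].$$
For $d$ bounded away from zero, we use instead that $\mathcal U$ is within $O(\tau)$ of $U^+_{1/2}+U^-_{1/2}\ge c\sqrt d$. For $d<\omega$ we use (4). Altogether,
$$\mathcal U\ge c\sqrt d-C\sqrt\omega L.\tag{8}$$

*One step.* Suppose that $(a,b)$ satisfies (7) and $a\sim\mu$. Let $a_0=g_V(A)$ and
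$$b_0=\frac1{(W'/W)V-B},\qquad B=\operatorname{Re}z+\mathcal C\operatorname{Im}z+\sum b_i.$$
In this step real $z$ is allowed. We claim that
$$\mathbb E\,\mathcal U(a_0,b_0)\le m\lambda(\tfrac12+i\tau)\,\mathbb E\,\mathcal U(a,b)+C\sqrt\omega L-cL\,\mathbb E\frac{\min(|\delta_1|,|\delta_2|)^{1/2}}{\langle A\rangle}.\tag{9}$$
By (4), replacing $b_0$ by $g_V(A+\sum\delta_i)$ costs $O(\sqrt\omega L)$. So we may apply Lemma 4 without the source term.

With $y=|t|/\langle A\rangle^2$, we have $\operatorname{Re}(\Psi_A^++\Psi_A^-)=\sqrt y\,f(y)$, where
$$f(y)=2\langle A\rangle\psi_{1/2}(A)\frac{\sin(\tau\ln(1/y))}\tau+O(1),\qquad|yf'(y)|\le C.$$
Thus $|f|\le CL$ everywhere, and $f\ge cL$ on $[\omega,m\omega^{1/4}]$. Freezing $f$ below $\omega$ changes each term by $O(\sqrt\omega L)$.

After this change, $h(y)=\sqrt yf(y)$ increases and $h(y)/y^{2/3}$ decreases on $(0,m\omega^{1/4}]$. So $h$ is subadditive there, and $h(y_1+y_2)\le h(y_1)+\frac23h(y_2)$ for $y_1\ge y_2$. This yields the negative term of (9) on the event $\max|\delta_i|\le\omega^{1/4}$.

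Off this event, both the bracket in Lemma 4 and the integrand of the negative term are bounded by
$$CL\,\delta_{(2)}^{1/2}\le CL\,\omega^{-1/40}\sum_{i<j}|\delta_i\delta_j|^{0.3}.$$
The mean of this is $o(\sqrt\omega)$, and so is the error in Lemma 4. This proves (9).

Moreover, $|a_0-b_0|\le(|A-B|+C\omega)|a_0b_0|$ and $[A,B]\le C([a_0,b_0]+\omega)$. For $s<\frac12$, Cauchy–Schwarz gives $\mathbb E_V|a_0b_0|^s\le C_s(\langle A\rangle\langle B\rangle)^{-s}$. Hence
$$\mathbb E|a_0-b_0|^s\le C_s\big(\mathbb E[a_0,b_0]^s+\omega^s\big).\tag{10}$$

*Iteration.* Start from $b=a$. By (6) and (9), the bound $\mathbb E\,\mathcal U\le C\kappa^{-1}\sqrt\omega L^3$ passes to the next iterate. By (8), (10) and Jensen's inequality, that iterate again satisfies (7). So (7) holds at all steps.

Given the potentials and the starting values, the $n$th iterate of $b$ is Cauchy distributed. Its parameter is the root Green function of a tree of depth $n$ with a real boundary potential. This parameter converges to $\Gamma(z)$ by the Combes–Thomas bound, which is uniform in the real potential. Passing to a weak limit proves the lemma. For two samples, use the same potentials and starting values with independent Cauchy variables. ∎

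**Lemma 6.** *For $(E,W,\eta)$ near $(E_c,W_c,0)$ with $\eta\ge0$, equation (1) with $E+\eta\mathcal C$ in place of $E$ has exactly one solution near $\mu_c$. For $\eta>0$ it is the law of $\hat\Gamma(E+i\eta)$. It depends continuously on the parameters, and its distribution function is Lipschitz in $E$, uniformly in all variables. Moreover, $\theta^2$ is Hölder continuous in $E$.*

*Proof.* We first show that $1-mT_0$ is invertible at the critical background. As $T_0^2$ is compact, injectivity suffices.

Let $h=mT_0h$. Then $h$ is Lipschitz. So $h(1/x)$ is the sum of a bounded function of compact support and a function with derivative $O(\langle x\rangle^{-2})$. The equation now gives $h'=O(\langle x\rangle^{-2})$, and therefore $|h(a)-h(b)|\le C[a,b]$.

Consequently the ratio $|h(a)-h(b)|/(U^+_{1/2}+U^-_{1/2})(a,b)$ is continuous on the torus and vanishes on the diagonal. By (5) and $p>0$, if $(a,b)$ is a maximum point, then so is $(g_\zeta a,g_\zeta b)$ for every $\zeta$. Letting $\zeta\to\infty$ shows that the maximum is zero. Thus $h$ is constant, and so $h=0$.

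Take two solutions near $\mu_c$, with the same $W,\eta$ and with energies $E,E'$. Let $h$ be the difference of the distribution functions of $1/a$. The difference of those of $a$ is then $h(0)-h(1/x)$. Replacing the $m$ inputs one at a time gives
$$(1-m\bar T_0)h=-mh(0)+O(|E-E'|).$$
Here $\bar T_0$ is built from a probability density that is $L^1$-close to the critical $p$. So $1-m\bar T_0$ has a bounded inverse, which maps constants to constants. Since $h(\infty)=0$, we get $\|h\|_\infty\le C|E-E'|$.

This proves uniqueness and the Lipschitz bound. Existence follows from Lemma 5 at the critical background and Sec. III A. Continuity follows from uniqueness and tightness. Finally, $p$ is Lipschitz in $E$ because $\gamma$ has bounded variation, and (2) gives the last claim. ∎

*Proof of Proposition 2.* Let $W_c$ be the infimum of those $W$ for which some background $(0,W,\mu)$ has $m\lambda(\frac12)\le1$. It is finite, because backgrounds always exist and
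$$\lambda(\tfrac12)\le\lambda(\tfrac14)\le\sup_x\int p(x+y)|y|^{-1/2}dy\le CW^{-1/2}.$$

For a background with $m\lambda(\frac12)\le1$, apply Lemma 5 to two samples at $z=i\eta$. It shows that $\Gamma(i\eta)\to\mu$ in law. So the Green function $G_{00}(i\eta)$ of the full tree converges in law to $1/(V-\sum_{i=1}^{m+1}a_i)$, which has infinite second moment. Klein [7] proved that $\sup_{\eta>0}\mathbb E|G_{00}(i\eta)|^2<\infty$ for sufficiently small $W$. Hence $W_c>0$.

By tightness, some background at $W_c$ has $m\lambda(\frac12)\le1$. If the inequality were strict, Lemma 5 would give nearby backgrounds with the same property at smaller $W$. So this background is critical. The sign of $\theta^2$ follows from the definition of $W_c$. ∎

### D. Different energies

A *pair solution* is a weak limit point $(a,b)$ of $(\hat\Gamma(E+i\eta),\hat\Gamma(E+\omega+i\eta))$ as $\eta\downarrow0$. Then $a\sim\mu$, and $(a_0,b_0)\overset d=(a,b)$ in the notation of Lemma 4. Put
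$$\hat A=E+\sum_{i=1}^{m+1}a_i,\qquad\hat B=E+\omega+\sum_{i=1}^{m+1}b_i.$$

**Proposition 7.** *In the limit of Theorem 1(a), uniformly over pair solutions,*
$$\mathbb E[\gamma(\hat B);\hat B<\hat A]=\tfrac12\nu\mathcal F+o(L^{-2}).$$
*The same holds for the event $\hat B\le\hat A$.*

*Proof.* It suffices to prove this along a subsequence of any given sequence. Put $\Delta=(b-a)/\omega$ and $S=1+\sum_{i=1}^m\Delta_i$, and define
$$D_\pm(s)=\mathbb E\,\psi_s(A)\Big[S_\pm^s-\sum_i(\Delta_i)_\pm^s\Big].$$

**Step 1: moments.** Fix a real $s\in(0,\frac12)$. Lemma 5 gives $\mathbb E|\Delta|^s\le CL^4$. We have
$$\Delta_0=\frac{a_0^2S}{1-\omega a_0S},\qquad\mathbb P(|a_0S|>\omega^{-1/2})=O(\omega^c).\tag{11}$$
By Hölder's inequality, $\Delta_0$ may therefore be replaced by $a_0^2S$ in moments of order $s$, with error $O(\omega^c)$. Note that $\mathbb E[\psi_s(A)\mid a_1]=\lambda(s)\phi_s(a_1)$ and $\mathbb E_V|a_0|^{2s}\le C\psi_s(A)$. We obtain
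$$(m\lambda(s)-1)\,\mathbb E\phi_s(a)\Delta_\pm^s=-D_\pm(s)+O(\omega^c),\qquad\mathbb E\Delta_\pm^s\le C\,\mathbb E\phi_s(a)\Delta_\pm^s+O(\omega^c).\tag{12}$$
Here $m\lambda(s)-1\ge c$ by Lemma 3.

Stationarity, (8) and (9) imply $\mathbb E[\langle A\rangle^{-1}\min(|\Delta_1|,|\Delta_2|)^{1/2}]\le C$. By (3) and Jensen's inequality, $|D_\pm(s)|\le C$. Hence
$$\mathbb E|\Delta|^s\le C_s\qquad(s<\tfrac12).$$
By (3), the functions $D_\pm$ are now holomorphic and uniformly bounded on $\mathbb D$.

**Step 2: the negative part.** Let $q=\mathbb P(\Delta<0)$ and $Q=D_-(\frac12)$. Comparing $S_-$ with the largest $(\Delta_i)_-$ gives
$$\Big|S_-^s-\sum(\Delta_i)_-^s\Big|\le C\sum_{i\ne j}\big((\Delta_i)_-(1+|\Delta_j|)\big)^{\sigma/2}.\tag{13}$$
So $|D_-(s)|\le C\,\mathbb E\Delta_-^{\sigma/2}$. For real $s<\frac12$, this is at most $C(q\,\mathbb E\Delta_-^s)^{1/2}$. With (12) we get
$$\mathbb E\Delta_-^s\le C_sq+O(\omega^c),\qquad\sup_{\mathbb D}|D_-|\le Cq+O(\omega^c).\tag{14}$$

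By (11), $\mathbb P(S<0)=q+O(\omega^c)$, and $S<0$ forces some $\Delta_i<-1/m$. Since $V$ is independent of $(A,S)$, we also have
$$\mathbb P(\Delta<0,\ |a|>M)\le Cq/M+O(\omega^c).\tag{15}$$
Thus, for a large fixed $M$, the event $\{-M<\Delta_1<-1/m,\ \max_i|a_i|\le M\}$ has probability at least $cq-O(\omega^c)$.

The quantity $\sum\sqrt{(\Delta_i)_-}-\sqrt{S_-}$ is always nonnegative. On this event it is at least $\sqrt{|\Delta_1|}-\sqrt{(|\Delta_1|-1)_+}\ge c$. Therefore
$$q\le C|Q|+O(\omega^c).\tag{16}$$

**Step 3: the crossover function.** Apply Lemma 4 at $s=\frac12+w$ with $w=i\theta$. Its left side vanishes by stationarity. Dividing by $\sqrt\omega$, we get
$$\iota e^{-wL}D_\pm(\tfrac12+w)+e^{wL}\big[\beta D_\pm(\tfrac12-w)+\alpha D_\mp(\tfrac12-w)\big]=O(\omega^c).$$
At $w=0$ the left side is understood as a limit.

Put $\mathfrak s=\sinh(wL)/w$, $\mathfrak c=\cosh(wL)$, $P=D_+(\frac12)$ and $P'=D_+'(\frac12)$. By assumption $w=O(1/L)$ and $\mathfrak s\asymp L$. Expanding in $w$ and using (14) and (16), the two equations become
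$$2\mathfrak sQ+\alpha e^{wL}D_+(\tfrac12-w)=O(|Q|+\omega^c),$$
$$2\mathfrak sP-2\mathfrak cP'=O(|P|+|Q|+L^{-1}).$$
The first gives $Q=O(L^{-1})$. The second then gives $P=\mathfrak cP'/\mathfrak s+O(L^{-2})$. Since $e^{wL}(\mathfrak c-w\mathfrak s)=1$, it follows that $e^{wL}D_+(\frac12-w)=P'/\mathfrak s+O(L^{-2})$. Returning to the first equation,
$$Q=-\frac{\pi P'}{2\mathfrak s^2}+O(L^{-3}).\tag{17}$$

**Step 4: the limit law.** By Steps 1–3, along a subsequence $(a,\Delta)\to(a,X')$ with $X'\ge0$. The limit solves $(a,X')\overset d=(a_0,a_0^2(1+\sum X_i'))$ at the critical background, and it has all moments of order below $\frac12$.

By (3), $D_+$ converges uniformly on $\mathbb D$ to the corresponding function $D$ for $X'$. This function satisfies $D(\frac12)=0$, and
$$\mathbb E\phi_s(a)X'^{\,s}=\frac{D(s)}{1-m\lambda(s)}\tag{18}$$
whenever the left side is finite. The denominator has a double zero at $\frac12$, so (18) is $O((\frac12-s)^{-1})$ as $s\uparrow\frac12$.

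Extend $(a,X')$ to the tree. Iteration gives $X\le X'$, and $Z=X'-X$ solves $Z_0=a_0^2\sum Z_i$. The analogue of (18) holds for $Z$. Its numerator at $s=\frac12$ is $\mathbb E\psi_{1/2}(A)[\sqrt{\sum Z_i}-\sum\sqrt{Z_i}]$, which is strictly negative unless $Z=0$ almost surely. A double pole would contradict $Z\le X'$. Hence $X'=X$, the limit $A_*$ exists, and
$$P'\to D'(\tfrac12)=\tfrac12m\lambda''(\tfrac12)A_*.\tag{19}$$

**Step 5: the tail of $X$.** This step concerns only the critical background, and here $S=1+\sum X_i$. A tail of the same type is known for the critical smoothing equation with independent weights [16].

Define
$$\mathcal M_sf=\mathbb Ef(a)X^s,\qquad\mathcal D_sf=\mathbb E\Big[J_sf(V-A)\Big(S^s-\sum X_i^s\Big)\Big].$$
For $0<\sigma<\frac12$ we have $\mathcal M_s=\mathcal D_s+m\mathcal M_sT_s$. By (3), $\mathcal D_s$ is holomorphic for $0<\sigma<1$, with norm $O(|s|)$ on closed substrips. By the analytic Fredholm theorem, $\mathcal M_s=\mathcal D_s(1-mT_s)^{-1}$ continues meromorphically to this strip.

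Suppose $A_*=0$. Then the right side of (18) has no pole in $(0,1)$. For real $s$, the left side is comparable to $\mathbb E(X/\langle a\rangle^2)^s$. If this last transform had its abscissa of convergence below $1$, it would be bounded to the left of the abscissa and meromorphic there, hence holomorphic there. This contradicts Landau's theorem that the abscissa of a positive Mellin transform is a singular point.

So the left side of (18) is finite for all $s<1$. The inequality $S^s\ge m^{s-1}\sum X_i^s$ then gives $m^s\lambda(s)\le1$. This is false near $s=1$, where $\lambda(s)\to1$. Thus $A_*>0$.

Now put
$$H(x,\ell)=\mathbb E[\gamma(A+x)S;\,S<\ell].$$
We claim that, uniformly in $x$ and $\ell>0$,
$$H(x,\ell)=2A_*\phi(x)\sqrt\ell+O(\ell^{1/2-c}).\tag{20}$$
Let $M_x(s)=\mathbb E\gamma(A+x)S^s$ and $f=mp(x+\cdot)$. By (3), $M_x(s)-\mathcal M_sf$ is holomorphic and $O(|s|)$ near the line $\sigma=\frac12$.

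Uniformly in $x$, we have $\int_{-1}^1|J_sf|\le C$, and $|J_sf(y)|\le C|y|^{-2\sigma}$ for $|y|>1$. So $\mathcal D_sf=O(|s|)$ and $\|T_sf\|\le C$. By Lemma 3, $(1-mT_s)^{-1}$ is bounded on a strip $|\sigma-\frac12|\le\varepsilon$, apart from its pole at $\frac12$.

The spectral projection there is $g\mapsto\phi_s\,(g,\phi_{1-s})/(\phi_s,\phi_{1-s})$, and $(mT_{1/2}f,\phi)=\phi(x)$. Hence $M_x(s)-A_*\phi(x)/(\frac12-s)$ is holomorphic and $O(|s|)$ on the strip, uniformly in $x$.

Bound $t\,1_{t<1}$ from above and below by smooth functions that agree with it outside $[1-h,1+h]$ and have Mellin transforms $O(h^{-2}|s|^{-3})$. Mellin inversion and a shift of the contour to $\sigma=\frac12+\varepsilon$ give the main term of (20), with error $O(h\sqrt\ell+h^{-2}\ell^{1/2-\varepsilon})$. For large $\ell$ take $h=\ell^{-\varepsilon/3}$. For bounded $\ell$ the claim is immediate, since $H=0$ for $\ell\le1$.

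**Step 6: the amplitude.** By (14), (16), (17) and (19), $q\asymp L^{-2}$. By (14) and (15), the law of $(a,-\Delta)$ given $\Delta<0$ converges along a subsequence to a law $\mathsf n(dx,d\ell)$. It satisfies $\mathsf n(\ell^s)<\infty$ for $s<\frac12$.

At the critical background put $A'=E_c+\sum_{i=2}^ma_i$ and $S'=1+\sum_{i=2}^mX_i$. Define
$$\mathcal Lf(x,\ell)=\mathbb E\big[f(y,y^2(\ell-S'));\,S'<\ell\big],\qquad y=g_V(A'+x),$$
$$K(x,\ell)=\mathbb E[\gamma(A+x);\,S<\ell],$$
$$e(x,\ell)=m\,\mathbb E\,\psi_{1/2}(A'+x)\big[\sqrt\ell-\sqrt{(\ell-S')_+}\big],$$
with $A$ and $S$ as in Step 5.

Outside the event in (11), a negative $\Delta_0$ requires a negative input. Two negative inputs have probability $O(q^2)$. Given exactly one, that input converges to $\mathsf n$, and the others converge to independent copies of $(a,X)$. Therefore $\mathsf n=m\,\mathsf n\mathcal L$ on $\{\ell>0\}$, and
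$$-Q/q\to\mathsf n(e),\qquad q^{-1}\mathbb E[\gamma(\hat B);\hat B<\hat A]\to(m+1)\,\mathsf n(K).\tag{21}$$
For the first limit, (13), (14) and Step 1 give uniform integrability. For the second, $\gamma$ has only countably many discontinuities, and $A$ and $S$ have no atoms. (Indeed, $X\overset d=a_0^2S$ with $S\ge1$, and $a_0$ has a density given $S$.) For the same reason the event $\hat B\le\hat A$ gives the same limit.

It remains to relate $\mathsf n(K)$ to $\mathsf n(e)$. Directly from the definitions, $(1-m\mathcal L)(\phi\sqrt\ell)=e$. We claim that also $(1-m\mathcal L)H=K$. Inserting $S=1+\sum X_i$ in the definition of $H$ gives
$$H-K=m\,\mathbb E[\gamma(A'+x+a_1)X_1;\,X_1<\ell-S'].$$
Write $(a_1,X_1)=(1/y,\tilde S/y^2)$, where $(\tilde A,\tilde S)$ is a copy of $(A,S)$ and $y$ has conditional density $\gamma(\tilde A+y)$. The last expectation becomes
$$\mathbb E\int\gamma(A'+x+1/y)\,H\big(y,y^2(\ell-S')_+\big)\frac{dy}{y^2}.$$
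The substitution $V=A'+x+1/y$ shows that this equals $\mathcal LH$.

By (20), $H-2A_*\phi\sqrt\ell$ is $\mathsf n$-integrable and vanishes at $\ell=0$. Applying $\mathsf n(1-m\mathcal L)$ to it gives $\mathsf n(K)=2A_*\mathsf n(e)$. By (17), (19) and (21),
$$\mathbb E[\gamma(\hat B);\hat B<\hat A]\sim2(m+1)A_*|Q|\sim\frac{\pi m(m+1)\lambda''(\frac12)A_*^2}{2\mathfrak s^2}.$$
Since $\mathfrak s=\sin(\theta L)/\theta$, this is $\frac12\nu\mathcal F$. ∎

## IV. Spectral correlations

### A. From RRG to the Bethe lattice

We use two standard facts about the configuration model [18]. It is simple with probability bounded away from zero, and the number of its cycles of any fixed length has bounded moments.

Let $\mathcal H^{(xy)}$ denote the Hamiltonian with two independent uniform vertices deleted. For $f$ of bounded variation,
$$\operatorname{Var}\operatorname{Tr}f(\mathcal H)\le CN\,\mathbb E\big|\operatorname{Tr}f(\mathcal H)-\operatorname{Tr}f(\mathcal H^{(xy)})\big|^2,\tag{22}$$
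where the right side refers to the configuration model.

To see this, encode the pairing by a uniform permutation of the $n=(m+1)N$ half-edges. The random transposition walk has spectral gap $2/n$ [17]. Combine its Poincaré inequality with the Efron–Stein inequality for the potentials. Neither transposing two half-edges at $x$ and $y$ nor resampling $V_x$ changes $\mathcal H^{(xy)}$. Conditioning on simplicity costs only a constant factor. This proves (22). By interlacing, its right side is $O(N)$.

Let $G$ be the Green function of the infinite $(m+1)$-regular tree. Let $\Gamma$ and $\tilde\Gamma$ belong to the two branches obtained by cutting an edge.

**Lemma 8.** *Let $G^N(z)=(\mathcal H-z)^{-1}$. Locally uniformly for nonreal $z,z'$,*
$$\frac1N\operatorname{Cov}\big(\operatorname{Tr}G^N(z'),\operatorname{Tr}\log G^N(z)\big)\to\operatorname{Cov}\big(G_{00}(z'),\log G_{00}(z)\big)+(m+1)\operatorname{Cov}\Big(\frac{\partial\tilde\Gamma(z')}{1/\Gamma(z')-\tilde\Gamma(z')},\log\Gamma(z)\Big).$$

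*Proof.* After adding the constant $\log(-z)$ to each logarithm, all terms are holomorphic outside a real interval, including at infinity. The left side is locally bounded by (22). By Vitali's theorem, it suffices to compare Taylor coefficients at infinity.

These coefficients are covariances of sums over closed walks of bounded length. Short cycles contribute $O(1)$, both to the covariance given the graph and to the covariance of the conditional means. So, coefficient by coefficient, the limit is $\sum_x\operatorname{Cov}(G_{00}(z'),(\log G(z))_{xx})$ on the tree.

Each coefficient can be computed on a finite ball. There $\det G=G_{00}\prod_{x\ne0}\Gamma_x$, where $\Gamma_x$ belongs to the branch at $x$ pointing away from $0$. The factor $G_{00}$ gives the first term.

By the symmetry of the tree, the remaining factors give $(m+1)\sum_o\operatorname{Cov}(G_{oo}(z'),\log\Gamma(z))$, with $o$ running over the branch of $\tilde\Gamma$. Let $v$ be the root of this branch and $\tilde G$ its Green function. Then
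$$G_{oo}=\tilde G_{oo}+\frac{\tilde G_{ov}^2}{1/\Gamma-\tilde\Gamma}.$$
The first summand is independent of $\Gamma$, and $\sum_o\tilde G_{ov}^2=\partial\tilde\Gamma$. ∎

### B. Level number fluctuations

*Proof of Theorem 1(a).* Let $z=E+i\eta$ and $z'=z+t$. Put
$$\varrho=\tfrac1\pi\operatorname{Im}G_{00},\qquad y_G=\tfrac1\pi\arg G_{00},\qquad y_\Gamma=\tfrac1\pi\arg\Gamma.$$
The mean of $N^{-1}(\mathcal N(z+\omega)-\mathcal N(z))$ tends to $\int_0^\omega\mathbb E\varrho(z')\,dt$. By Lemma 8, $v(t)=\lim N^{-1}\operatorname{Var}(\mathcal N(z')-\mathcal N(z))$ exists. In particular, $\chi_\eta$ exists. Moreover,
$$v'(t)=2\operatorname{Cov}\big(\varrho(z'),y_G(z')-y_G(z)\big)+2(m+1)\operatorname{Cov}\big(j,y_\Gamma(z')-y_\Gamma(z)\big).\tag{23}$$
Here $j$ is the derivative in $\operatorname{Re}\tilde z$, at $\tilde z=z'$, of
$$\frac1\pi\,\mathbb E\Big[\arg\frac1{1/\Gamma(z')-\tilde\Gamma(\tilde z)}\,\Big|\,\Gamma\Big].$$
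This expression is the conditional probability that a Cauchy sample of $\tilde\Gamma(\tilde z)$ exceeds $1/\hat\Gamma(z')$. So $|j|\le C$ by Lemma 6.

Now let $\eta,t\le\omega$. Write $G_{00}=1/(V-\Sigma)$ with $\Sigma(z)=z+\sum_{i=1}^{m+1}\Gamma_i(z)$. Take conditionally independent Cauchy samples $\hat A$ of $\Sigma(z)$ and $\hat B,\hat B'$ of $\Sigma(z')$. Given the potentials, $\varrho(z')$ is the density of $\hat B$ at $V$, and $y_G(z)$ is the probability that $V<\hat A$.

By Lemma 5, the three samples are within $\sqrt\omega$ of each other, except with probability $O(\omega^c)$. Integrating over $V$ gives $\mathbb E|y_G(z')-y_G(z)|=O(\omega^c)$, and likewise for $y_\Gamma$. Since $\mathbb E\varrho\le\|\gamma\|_\infty$, (23) becomes
$$v'(t)=2\,\mathbb E[\gamma(\hat B);\hat B<\hat B']-2\Pi_\eta(t)+O(\omega^c),\qquad\Pi_\eta(t)=\mathbb E[\gamma(\hat B);\hat B<\hat A].$$

By exchangeability, the first term equals $\mathbb E\gamma(\min(\hat B,\hat B'))$. Because $\gamma$ has bounded variation and $\hat B$ has a bounded density, it differs from $\mathbb E\gamma(\hat B)=\mathbb E\varrho(z')$ by $O(\omega^c)$. Also $\mathbb E\varrho(z')\to\nu$ by Lemma 6. Integrating in $t$, we find
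$$1-\chi_\eta=\frac{2+o(1)}{\nu\,\omega}\int_0^\omega\Pi_\eta(t)\,dt+O(\omega^c).\tag{24}$$

Since $\Pi_\eta\le\|\gamma\|_\infty$, the range $t\le\omega L^{-3}$ contributes $O(L^{-3})$. On the remaining range, $\ln(1/t)\sim L$. As $\eta\downarrow0$, every limit point of $\Pi_\eta(t)$ lies between the two quantities of Proposition 7, for some pair solution at frequency $t$. That proposition and Fatou's lemma complete the proof. ∎

*Proof of Theorem 1(b).* By Lemma 6, $\theta^2$ varies by $O(\omega^c)$ over the energies $E''$ with $|E''-E|\le3\omega$. So part (a) holds uniformly at these energies, with the same $\mathcal F$.

Choose $k>2$ such that $k^2\theta^2L^2$ stays below a constant smaller than $\pi^2$. Let $\eta\le\min(\omega^k,|I|)$. Apply Lemma 5 at the background with energy $E''$, with $\omega^k$ in place of $\omega$ and with $s\in(1/k,1/2)$. For two samples of $\Sigma(E''+i\eta)$ it gives
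$$\mathbb E\big[y_G(1-y_G)\big](E''+i\eta)=\mathbb P(\hat B<V<\hat B')\le\omega^{1+c}.\tag{25}$$

Deleting a vertex $x$ from a finite graph lowers $\mathcal N(z)$ by $y_N(z)=\pi^{-1}\arg G^N_{xx}(z)$. This is a harmonic function with values in $[0,1]$. Apply the Poisson formula and Harnack's inequality to $y_N$ and to $1-y_N$. They give
$$\frac1{2\eta}\int_{|E'-E''|<\eta}|y_N(E'+i0)-y_N(E'+i\eta)|^2\,dE'\le C\,[y_N(1-y_N)](E''+i\eta).$$
At each of the two deletions in (22), the graph converges locally to the tree. So the mean of the right side is bounded, as $N\to\infty$, by (25).

Cover $I$ by intervals of length $2\eta$. From (22) we obtain
$$\limsup_N\frac1{N|I|}\int_I\operatorname{Var}\big(\mathcal N(E'+i0)-\mathcal N(E'+i\eta)\big)\,dE'\le C\omega^{1+c}.$$
The same holds on $I+\omega$.

By (24), the broadened count has variance $O(N\omega)$. By Cauchy–Schwarz, the sharp and broadened variances therefore differ by $O(N\omega^{1+c/2})$ on average over $I$. Their means differ by $O(N\eta\ln(1/\eta))$, because the averaged density of states is at most $\|\gamma\|_\infty$. Hence
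$$\limsup_N\frac1{|I|}\int_I|\chi_0^N(E',\omega)-\chi_\eta(E',\omega)|\,dE'\le C\omega^{c}.$$
Now let $\eta\downarrow0$, and use part (a) with Fatou's lemma. ∎

## V. Summary

We have determined the critical correction to the level number variance on RRG, for compactly supported disorder densities of bounded variation and with $N\to\infty$ taken first. With the regularizations specified in Theorem 1, the findings are as follows.

- At a critical point, $1-\chi\sim c_*/\ln^2(1/\omega)$. This answers the question of Ref. [4]: the exponent is $\mu'=2$.

- For $\theta^2<0$ and bounded $|\theta|L$, the correction is $c_*|\theta|^2/\sinh^2(|\theta|L)$.

- For $\theta^2>0$, the dependence on frequency is non-monotonic, in qualitative agreement with the numerics of Ref. [5]. Within the range of Theorem 1(a), the statistics come closest to Poisson at $L\sim\pi/(2\theta)$, where $1-\chi\sim c_*\theta^2$.

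In the physics literature $\pi/\theta$ is identified with $\ln N_\xi$ [3,13]. Our proofs do not use this identification. With it, Theorem 1(a) covers the small frequencies $\omega\ge N_\xi^{-1+\varepsilon}$, and the maximum of $\chi$ in this range lies at $\omega=N_\xi^{-1/2+o(1)}$. The diffusive and random-matrix regimes at $\omega\lesssim N_\xi^{-1}$ are not treated here.
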